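\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\ZZ}{\mathscr Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Bernstein--von Mises with arbitrary ergodic data]{A Bernstein--von Mises Theorem for Generalized Posteriors with Summable Memory and Arbitrary Ergodic Data}
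\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the generalized posterior obtained by fitting a finite-dimensional family of hidden stationary processes to arbitrary ergodic observations. Large deviation methods show that it concentrates on the minimizers of a function $V$. We determine its shape. The models are Gibbs modifications of an aperiodic Markov chain that satisfies the large deviation principle in the $\tau$-topology. The potential and the loss are $C^3$ in the parameter, obey growth bounds uniform in the data, and may depend on the whole hidden path with summable variations. We prove that $V$ is $C^2$. If $V$ has a unique, interior, nondegenerate minimizer, at which the prior density is positive and continuous, then the posterior is almost surely asymptotically Gaussian in total variation. No mixing is required of the data, and no minorization of the chain. Both structural hypotheses are sharp. If the chain fails the large deviation principle, then $V$ fails to exist or to be differentiable for some bounded loss. For every non-summable modulus of variation, there is a loss with that modulus for which $V$ grows quadratically from its minimum but the Gaussian limit fails.
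\end{abstract}

\maketitle

\section{Introduction}

Generalized Bayesian inference for dynamical systems starts from model processes $\mu_\theta$, a loss $L$ that compares a hidden path with the observations $y$, and a prior. The data are only assumed ergodic, and need not come from any of the models. McGoff, Mukherjee and Nobel \cite{MMN} and Su and Mukherjee \cite{SM} showed, for Gibbs and hypermixing models, that the posterior concentrates on the minimizers of a variational expression $V$. The guiding idea of \cite{SM} is that good large deviation behavior of the models should be enough for this.

These results determine the posterior density after $n$ observations up to a factor $e^{o(n)}$. Credible sets and model comparison require it up to a factor $1+o(1)$. We obtain this precision, still for arbitrary ergodic data: the posterior is asymptotically normal with covariance $(n\nabla^2V)^{-1}$. Besides the smoothness, growth and nondegeneracy conditions of Section \ref{sec:setting}, we need two things.
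\begin{enumerate}
\item The Markov part of the model is aperiodic and satisfies the large deviation principle.
\item The remaining memory, in the model and in the loss, has summable variations.
\end{enumerate}
The theorem applies to smooth families of Gibbs processes on shifts of finite type, with potentials far rougher than H\"older. It also applies to drift families of hypercontractive diffusions, and to Langevin dynamics without a log-Sobolev inequality.

The large deviation principle in (1) is necessary, and the summability in (2) cannot be replaced by any weaker modulus. The second fact separates normality from consistency, since on a shift of finite type any continuous loss is enough for the latter \cite{MMN}.

There are two difficulties. First, the data tilt the model differently at each time, so there is no single transfer operator to analyze, and the chain need not have any small sets. We derive forgetting from large deviations alone. Second, with summable variations we have no summable bound on posterior correlations. We instead prove, by induction over length scales, that an interaction of range $r$ and size $J$ changes the Hessian of the log partition function by $O(rJ)$.

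\subsection{Connections to previous work}

Posterior convergence on the exponential scale, for dependent and misspecified models, is studied in \cite{Sh,MMN,LLV,SM}. General Bernstein--von Mises theorems under misspecification assume local asymptotic normality \cite{KV} or conditions such as uniform bounds on third derivatives \cite{Mil}. For hidden processes, establishing regularity of this kind is the main problem.

For hidden Markov models, Gaussian limits are proved in \cite{BRR,DMR,dGS}, and under misspecification in \cite{MF}, for finite state spaces or under two-sided bounds on the transition density. On non-compact spaces with ergodic data, Douc and Moulines \cite{DM} prove consistency and Gerber and Whiteley \cite{GW} prove filter stability. Both use local Doeblin sets. Unlike us, they allow likelihoods that are unbounded in the data.

In the absence of data, the relation between large deviations and spectral properties of Markov kernels is developed by Wu \cite{Wu1} and Kontoyiannis and Meyn \cite{KM}. Our forgetting estimate is a time-inhomogeneous relative of the principle that uniform integrability and uniform positivity give a spectral gap \cite{Hi}. Lemma \ref{lem:chain}(ii) is related to the theorems of Miclo \cite{Mi} and Gl\"uck \cite{Gl} on hyperbounded operators. Its proof intersects almost invariant sets, as in \cite{JS}.

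Regularity of the free energy of one-dimensional systems with slowly decaying interactions goes back to Dobrushin \cite{Do} and Cassandro and Olivieri \cite{CO}. Their analyticity conditions put extra weight on interactions that involve many sites. We borrow from this work the idea of treating a long interaction as a perturbation at its own scale. Our counterexample is a bounded variant of Dyson's hierarchical model \cite{Dy}, and our use of approximate tangent functionals follows Israel \cite{Is}.

\subsection{Overview}

Section \ref{sec:setting} gives the setting and the results. Section \ref{sec:frame} develops the framework and proves the main theorem. Sections \ref{sec:gibbs} and \ref{sec:markov} contain examples, and Section \ref{sec:sharp} proves sharpness. A discussion and the deferred proofs follow.

\section{The setting}\label{sec:setting}

\subsection{Observed system}

The observations come from a Borel map $\Psi$ of a Polish space $\mathcal Y$ with an ergodic invariant probability measure $\nu$. Nothing else is assumed about this system.

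\subsection{Parameterized model processes}

Let $S$ be a Polish space and let $\Phi$ be the shift on $S$-valued sequences. Consider a stationary Markov chain $(X_k)_{k\in\mathbb Z}$ on $S$, with law $\PP$, marginal $m$ and transition operator $P$. We call it \emph{aperiodic} if $\PP$ is ergodic for every $\Phi^r$, $r\ge1$.

We say that the chain \emph{satisfies the LDP} if, under $\PP$, the empirical measures $\frac1n\sum_{k=1}^n\delta_{X_k}$ satisfy the large deviation principle in the $\tau$-topology, with a rate function whose sublevel sets are compact. The topology and the $\sigma$-algebra are those generated by $\rho\mapsto\int f\,d\rho$ for bounded Borel $f$. A \emph{reference chain} is an aperiodic chain that satisfies the LDP.

A \emph{potential} is a series $\varphi=\sum_{r\ge1}\varphi_r$ in which $\varphi_r(x)$ depends only on $x_0,\dots,x_{r-1}$. For a finite interval $\Lambda\subset\mathbb Z$, put
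\[
H^\varphi_\Lambda=\sum_{[k,k+r)\subset\Lambda}\varphi_r\circ\Phi^k .
\]
The \emph{Gibbs process} of $\varphi$ is the limit, as $\Lambda\uparrow\mathbb Z$, of the probability measures proportional to $e^{-H^\varphi_\Lambda}\,\PP$. Under the bounds below, this limit exists and is stationary (Corollary \ref{cor:limit}).

\subsection{Posterior inference}

Let $\Theta\subset\R^d$ be compact, with a prior $\pi_0$. Given models $\mu_\theta$ and a loss $L_\theta(x,y)$, define
\[
L^n_\theta(x,y)=\sum_{k=0}^{n-1}L_\theta(\Phi^kx,\Psi^ky),\qquad
\ZZ_n^\theta(y)=\int e^{-L^n_\theta(x,y)}\,d\mu_\theta(x).
\]
The generalized posterior is $\pi_n(d\theta\mid y)\propto\ZZ_n^\theta(y)\,\pi_0(d\theta)$. When $L$ is a negative log-likelihood, this is the ordinary posterior of a possibly misspecified hidden model. Below, $\partial^j$ denotes a $j$th derivative in $\theta$ along any unit vector.

\begin{assumption}\label{ass}
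Each point of $\Theta$ lies in an open ball $O\subset\R^d$ with the following property. There are a reference chain, a constant $K\ge1$, a function $W:S\to[0,\infty)$ and numbers $J_r\ge0$ with
\begin{equation}\label{eq:KWJ}
\EE\exp\Big(8\sum_{k=1}^nW(X_k)\Big)\le e^{Kn}\quad(n\ge1),\qquad \sum_{r\ge2}rJ_r\le K .
\end{equation}
There are also Borel functions $\varphi_{\theta,r}(x)$ and $L_{\theta,r}(x,y)$, which are $C^3$ in $\theta\in O$ and depend on $x$ through $x_0,\dots,x_{r-1}$. For all $\theta\in O$ and all $y$ they satisfy:
\begin{enumerate}
\item $|\partial^j\varphi_{\theta,r}|+|\partial^jL_{\theta,r}|\le J_r$ for $r\ge2$ and $0\le j\le3$;
\item $\varphi_{\theta,1}\ge-W$ and $L_{\theta,1}\ge-K$;
\item if $F$ is $\varphi_{\theta,1}$ or $L_{\theta,1}$, then $\int F^+dm\le K$ and $|\partial^jF|\le K(1+W+F^+)$ for $1\le j\le3$.
\end{enumerate}
For $\theta\in O\cap\Theta$, we have $L_\theta=\sum_rL_{\theta,r}$, and $\mu_\theta$ is the Gibbs process of $\varphi_\theta=\sum_r\varphi_{\theta,r}$.
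\end{assumption}

Conditions (2) and (3) hold whenever the one-site terms and their derivatives are bounded. Condition (1) is our form of summable variations; see Section \ref{sec:gibbs}.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following hold for every ergodic observed system.
\begin{enumerate}
\item[(i)] There is a continuous $V:\Theta\to\R$, of class $C^2$ in the interior of $\Theta$, such that $-\frac1n\log\ZZ_n^\theta(y)\to V(\theta)$ uniformly on $\Theta$, for $\nu$-a.e.\ $y$.
\item[(ii)] Suppose that $V$ has a unique minimizer $\theta^*$, which is interior, and that $\I=\nabla^2V(\theta^*)$ is positive definite. Suppose that $\pi_0$ has a density $p_0$ that is positive and continuous at $\theta^*$. Let $\hat\theta_n$ maximize $\theta\mapsto\ZZ_n^\theta(y)$. Then, for $\nu$-a.e.\ $y$, we have $\hat\theta_n\to\theta^*$,
\[
\big\|\pi_n(\cdot\mid y)-N\big(\hat\theta_n,(n\I)^{-1}\big)\big\|_{TV}\to0,
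\]
and
\[
\int\ZZ_n^\theta(y)\,d\pi_0(\theta)=(1+o(1))\,\ZZ_n^{\hat\theta_n}(y)\Big(\frac{2\pi}{n}\Big)^{d/2}\frac{p_0(\theta^*)}{\sqrt{\det\I}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Uniqueness and nondegeneracy are generic. Add $a\cdot\theta$ to the loss. For almost every $a\in\R^d$ the minimizer is unique, because the concave function $a\mapsto\min_\theta(V(\theta)+a\cdot\theta)$ is differentiable almost everywhere. For almost every $a$, an interior minimizer is nondegenerate, by Sard's theorem for the $C^1$ map $\nabla V$.
\end{remark}

The large deviation hypothesis is necessary for (i), even when the data are constant.

\begin{theorem}\label{thm:ldp}
An aperiodic stationary Markov chain satisfies the LDP if and only if, for all bounded Borel $f,g$ on $S$, the limit $V$ for the model $\mu_\theta\equiv\PP$ and the loss $L_\theta=f(x_0)+\theta g(x_0)$, $\theta\in\R$, exists and is differentiable.
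\end{theorem}

Write $\var_kg=\sup\{|g(x)-g(x')|:x_i=x'_i\text{ for }0\le i<k\}$.

\begin{theorem}\label{thm:sum}
Let $v_k\downarrow0$ with $\sum_kv_k=\infty$. Let $\Theta=[-\frac12,\frac12]$ carry the uniform prior, and let every $\mu_\theta$ be the law of independent fair signs. There are an ergodic observed system and a bounded continuous loss
\[
L_\theta(x,y)=9\theta^2-\theta x_0-g(x,y),\qquad \sup_y\var_kg(\cdot,y)\le v_k\quad(k\ge1),
\]
with the following properties. The limit $V$ exists uniformly and satisfies $\theta^2\le V(\theta)-V(0)\le9\theta^2$, but it is not twice differentiable at $0$. There are no $y$, $\I>0$ and centers $c_n$ for which $\|\pi_n(\cdot\mid y)-N(c_n,(n\I)^{-1})\|_{TV}\to0$.
\end{theorem}

\subsection{Notations}

Intervals are intervals of integers, and $|I|$ is the number of sites of $I$. We write $\F_I=\sigma(X_k:k\in I)$, and similarly $\F_{\le t}$ and $\F_{\ge t}$. The strong mixing coefficient of the chain is
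\[
\alpha(\ell)=\sup\{|\PP(E\cap E')-\PP(E)\PP(E')|:E\in\F_{\le0},\ E'\in\F_{\ge\ell}\}.
\]
The joint third cumulant, which is the mean of the product of the three centered variables, is $\kappa_3$. Unless indicated otherwise, positive constants $C,c,\gamma$ depend only on the reference chain and on $K$, $W$ and $(J_r)$.

\section{A large deviation framework for asymptotic normality}\label{sec:frame}

The proof has four steps.
\begin{enumerate}
\item The LDP forces the chain to leave sets of small measure superexponentially fast.
\item Hence every posterior on the hidden path is locally equivalent to $\PP$, uniformly in the data and the horizon.
\item Hence interactions of range $r$ produce correlations that decay on the scale $r$, with constants independent of $r$.
\item An induction over scales controls the Hessian of the log partition function.
\end{enumerate}

\subsection{Escape from sets of small measure}

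Apart from aperiodicity, the only property of the reference chain that we use is the following.
\begin{itemize}
\item[(E)] For every $\delta>0$ there is $\eps>0$ such that $\PP(X_1,\dots,X_n\in A)\le\delta^n$ whenever $n\ge1$ and $m(A)\le\eps$.
\end{itemize}
The next two lemmas and Proposition \ref{prop:local} are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:crit}
Property (E) holds if, for all Borel sets $B_i\downarrow\emptyset$,
\begin{equation}\label{eq:crit}
\lim_{i\to\infty}\limsup_{n\to\infty}\frac1n\log\PP(X_1,\dots,X_n\in B_i)=-\infty .
\end{equation}
The LDP implies \eqref{eq:crit}.
\end{lemma}

\begin{lemma}\label{lem:chain}
Suppose that the chain is aperiodic and satisfies (E).
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is $\eps\in(0,1)$ such that $\PP(X_k\in A_k,\ 1\le k\le n)\le\delta^n$ whenever $m(A_k)\le\eps$ for all $k$.
\item[(ii)] $\alpha(\ell)\to0$ as $\ell\to\infty$.
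\end{enumerate}
\end{lemma}

\subsection{Energies and local equivalence}

An \emph{energy} is a finite sum $H=\sum_IH_I$, indexed by finite intervals, in which $H_I$ is $\F_I$-measurable. We regard $H_k=H_{\{k\}}$ as a function on $S$, and call the nonzero terms with $|I|\ge2$ \emph{bonds}. The energy is \emph{admissible} if
\[
H_k\ge-W,\qquad\int H_k^+\,dm\le K,\qquad\|H_I\|_\infty\le J_{|I|}\quad(|I|\ge2).
\]
The bonds through any one site then have total norm at most $K$. Put $Z(H)=\EE e^{-H}$ and $Q_H=e^{-H}\PP/Z(H)$, with expectation $E_H$.

Until Section \ref{sec:var} we use \eqref{eq:KWJ} only with $4$ in place of $8$. The results before that section therefore remain valid, with other constants, if $W$ is replaced by $2W+1$.

\begin{proposition}\label{prop:local}
Uniformly over admissible $H$, the following hold.
\begin{enumerate}
\item[(i)] $E_Hg(X_0)\le C\|ge^{-H_0^+}\|_{L^4(m)}$ for all $g\ge0$.
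\item[(ii)] For all $n\ge0$ and $p>0$ there is $c(n,p)>0$ such that $Q_H(E)\ge c(n,p)$ whenever $E\in\F_{[-n,n]}$ and $\PP(E)\ge p$.
\end{enumerate}
\end{proposition}

By stationarity, the same holds around every site. We record five facts for later use.
\begin{itemize}
\item[(F1)] $E_H\exp\big((W+H_k^+)(X_k)\big)\le C$.
\item[(F2)] $Q_H(X_k\in A)\le Cm(A)^{1/4}$. Conversely, $m(A)\to0$ as $Q_H(X_k\in A)\to0$, uniformly in $H$ and $k$.
\item[(F3)] Deleting all terms that contain a given site changes $\log Z(H)$ by at most $C$.
\item[(F4)] If $\xi\ge0$ is $\F_{\ge t}$-measurable, then $E_H[\xi\mid\F_{\le t}]$ is within a factor $e^{4K}$ of $E_H[\xi\mid X_t]$.
\item[(F5)] If $t<t'$, no bond contains both, and $\xi$ is $\F_{\le t}$-measurable, then $E_H[\xi\mid\F_{\ge t}]$ is $\F_{[t,t')}$-measurable.
\end{itemize}
The first two are immediate from the proposition. For (F3), bonds contribute at most $K$, and (F1) bounds both $Z(H-H_k)/Z(H)=E_He^{H_k}$ and its reciprocal $E_{H-H_k}e^{-H_k}$. For (F4), delete the bonds through $t$. This changes conditional expectations of $\xi$ by a factor at most $e^{2K}$, and makes the past and the future independent given $X_t$. For (F5), the terms meeting $(-\infty,t)$ are $\F_{<t'}$-measurable, and the other terms cancel in the conditional expectation. Facts (F4) and (F5) also hold with time reversed.

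\subsection{Forgetting}

In this subsection $H$ is admissible and $Q=Q_H$.

\begin{lemma}\label{lem:Q}
Uniformly in $H$, the following hold.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is $\eps>0$ such that $Q(E_1\cap\dots\cap E_N)\le\delta^N$ whenever $t_1<\dots<t_{N+1}$, $E_i\in\F_{[t_i,t_{i+1})}$ and $Q(E_i)\le\eps$.
\item[(ii)] For every $p>0$ there are $\ell\ge1$ and $c_p>0$ such that $Q(E\cap E')\ge c_p$ whenever $E\in\F_{\le t}$, $E'\in\F_{\ge t+\ell}$ and $Q(E),Q(E')\ge p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A_i=\{x:Q(E_i\mid X_{t_i}=x)>\sqrt\eps\}$. Then $Q(X_{t_i}\in A_i)\le\sqrt\eps$, so $\max_im(A_i)\to0$ as $\eps\to0$, by (F2). Fix $b>1$. For $\mathcal N\subset\{1,\dots,N\}$, put $T=\sum_{i\in\mathcal N}\one_{A_i}(X_{t_i})$. For $0\le\beta\le b$, the energy $H-\beta T$ is admissible for $W+b$ and $K+4b$. For small $\eps$, (F2) gives
\[
\log E_He^{bT}=\int_0^bE_{H-\beta T}\,T\,d\beta\le bC_b|\mathcal N|\max_im(A_i)^{1/4}\le|\mathcal N| .
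\]
Thus $Q(X_{t_i}\in A_i\text{ for all }i\in\mathcal N)\le e^{(1-b)|\mathcal N|}$. By (F4) and successive conditioning,
\[
Q\big(E_i\text{ occurs and }X_{t_i}\notin A_i\text{ for all }i\in\mathcal N\big)\le(e^{4K}\sqrt\eps)^{|\mathcal N|}.
\]
On $\bigcap E_i$, one of these two events occurs for some $\mathcal N$ with $|\mathcal N|\ge N/2$. So
\[
Q\Big(\bigcap E_i\Big)\le2^N\big(e^{(1-b)N/2}+(e^{4K}\sqrt\eps)^{N/2}\big).
\]
Take $b$ large and then $\eps$ small.

(ii) Let $g(X_t)=Q(E\mid X_t)$ and $g'(X_{t+\ell})=Q(E'\mid X_{t+\ell})$. Two applications of (F4) give $Q(E\cap E')\ge e^{-8K}E_H[g(X_t)g'(X_{t+\ell})]$. The set $A=\{g\ge p/2\}$ has $Q(X_t\in A)\ge p/2$, so $m(A)\ge p':=(p/2C)^4$. The same holds for $A'=\{g'\ge p/2\}$. Choose $\ell$ with $\alpha(\ell)\le p'^2/2$. Then $\PP(X_t\in A,X_{t+\ell}\in A')\ge p'^2/2$, and Proposition \ref{prop:local}(ii) finishes the proof.
\end{proof}

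Call $t_0<\dots<t_N$ \emph{cuts} if no bond contains two of them. The constants in the next estimate do not depend on the spacing of the cuts.

\begin{proposition}\label{prop:forget}
Let $t_0<\dots<t_N$ be cuts. If $F$ is $\F_{\le t_0}$-measurable and $F'$ is $\F_{\ge t_N}$-measurable, then
\[
|\Cov_Q(F,F')|\le Ce^{-\gamma N}\|F\|_\infty\|F'\|_\infty .
\]
\end{proposition}

\begin{proof}
Assume that $|F|\le1$ and $E_HF=0$, and put $n=N-1$. For $0\le i\le n$, let $f_i=E_H[F\mid\F_{\ge t_i}]$. By (F5), $f_i$ is $\F_{[t_i,t_{i+1})}$-measurable. Put $a_0=1$ and $a_i=E_H|f_i|$ for $i\ge1$. This sequence is nonincreasing, and it suffices to prove $a_n\le Ce^{-\gamma n}$. We may assume $a_n\ge2^{-n/20}$.

Call $k\in[1,n]$ \emph{regular} if $a_j\le2^{k-j}a_k$ for all $j<k$. Starting from the right, we can cover the irregular indices by disjoint intervals $(j,k]$ with $k-j<\log_2(a_j/a_k)$. So at most $n/20$ indices are irregular.

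Take $\eps\le1$ from Lemma \ref{lem:Q}(i) for $\delta=1/16$. Put $M=1/\eps$ and $E_i=\{|f_i|>Ma_i\}$, so that $Q(E_i)\le\eps$. Since
\[
|f_k|\le Ma_k+\one_{E_k}E_H\big[|f_{k-1}|\mid\F_{\ge t_k}\big],
\]
induction gives
\[
|f_k|\le M\sum_{j=0}^ka_j\,Q(E_{j+1}\cap\dots\cap E_k\mid\F_{\ge t_k}).
\]
For regular $k$, it follows that $\|f_k\|_{L^2(Q)}\le M\sum_ja_j4^{j-k}\le2Ma_k$. As $E_Hf_k^\pm=a_k/2$, the Cauchy--Schwarz inequality yields
\[
Q(\pm f_k\ge a_k/4)\ge p:=(8M)^{-2}.
\]

Take $\ell$ and $c_p$ from Lemma \ref{lem:Q}(ii). If $k$ and $k+\ell$ are both regular, then $Q(f_k\ge a_k/4,\ f_{k+\ell}<0)\ge c_p$. Hence
\[
a_{k+\ell}=E_H[f_k\sgn f_{k+\ell}]\le(1-c_p/2)\,a_k .
\]
For $n\ge4\ell$ there are at least $n/2$ such $k$, and some residue class modulo $\ell$ contains at least $n/(2\ell)$ of them. Thus $a_n\le(1-c_p/2)^{n/(2\ell)}$.
\end{proof}

Distant perturbations therefore contribute almost independently to the partition function.

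\begin{lemma}\label{lem:dec}
For every $\eta>0$ there is $r$ with the following property. Let $A$ and $B$ be energies supported in $(-\infty,0]$ and $[r,\infty)$, respectively. If $H$, $H+A$, $H+B$ and $H+A+B$ are admissible, then
\[
\Big|\log\frac{Z(H+A+B)\,Z(H)}{Z(H+A)\,Z(H+B)}\Big|\le\eta .
\]
\end{lemma}

\begin{proof}
Let $r=Ns$ and $t_i=is$. Suppose first that $t_0,\dots,t_N$ are cuts for $H$. Put
\[
\xi=\frac{E_H[e^{-A}\mid\F_{\ge0}]}{E_He^{-A}},\qquad \zeta=\frac{E_H[e^{-B}\mid\F_{\le r}]}{E_He^{-B}} .
\]
By (F5), they are measurable for $\F_{[0,t_1)}$ and $\F_{(t_{N-1},r]}$. So the ratio in the statement equals $E_H[\xi\zeta]$.

Let $D=\{E_H[\xi\mid X_0]\le M\}$ and $D'=\{E_H[\zeta\mid X_r]\le M\}$. Each has $Q$-probability at least $1-1/M$. Given $\eta'>0$, choose $M$ by (F2) so that each has probability at least $1-\eta'$ under every admissible energy. Then
\[
E_H[\xi\one_D],\ E_H[\zeta\one_{D'}]\in[1-\eta',1],\qquad
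\frac{E_H[\xi\one_D\,\zeta\one_{D'}]}{E_H[\xi\zeta]}=Q_{H+A+B}(D\cap D')\ge1-2\eta'.
\]
By (F4), $\xi\one_D$ and $\zeta\one_{D'}$ are at most $e^{4K}M$. Their covariance is therefore at most $CM^2e^{-\gamma N}$ in absolute value. Thus $|\log E_H[\xi\zeta]|\le\eta/2$ if $\eta'$ is small and $N$ is large.

In general, the bonds that contain two of the $t_i$ have total norm at most $N\sum_{j>s}jJ_j$. Choose $s$ so that this is at most $\eta/8$, and delete them from all four energies.
\end{proof}

\begin{corollary}\label{cor:limit}
Let $\varphi$ be a potential whose energies $H^\varphi_\Lambda$ are admissible. For every $\eta>0$ there is $r$, independent of $\varphi$, with the following property. Let $B$ be an energy supported in $[a,b]$ such that $H^\varphi_\Lambda+B$ is admissible for all $\Lambda\supset[a,b]$. Then $\log E_{H^\varphi_\Lambda}e^{-B}$ varies by at most $\eta$ over $\Lambda\supset[a-r,b+r]$.

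In particular, $Q_{H^\varphi_\Lambda}$ converges to a stationary law as $\Lambda\uparrow\mathbb Z$, in total variation on every finite interval.
\end{corollary}

\begin{proof}
Enlarge $\Lambda$ to the left. The new terms that reach $a-r/2$ have total norm at most $\sum_{j>r/2}jJ_j$. The other new terms form an energy $A$ to which Lemma \ref{lem:dec} applies. The same argument works on the right, and any two intervals can be compared through their union.

For the last assertion, take $B=\one_E$ with $E\in\F_{[-n,n]}$, after enlarging $J_{2n+1}$ and $K$. The limit is stationary because it does not depend on how $\Lambda$ increases.
\end{proof}

\subsection{The variance bound}\label{sec:var}

For a random variable $T$, write $\|T\|_*=\|T-E_HT\|_{L^4(Q_H)}$.

\begin{lemma}\label{lem:cum}
Let $H$ be admissible, and suppose that every bond meeting the interval $\Lambda$ has at most $r$ sites. Let $\Lambda_a=\Lambda\cap[ar,(a+2)r)$. Let $T=\sum_aT_a$, where $T_a$ is $\F_{\Lambda_a}$-measurable and $\|T_a\|_*\le\sigma$. If $\xi$ is $\F_{\Lambda_b}$-measurable for some $b$, then
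\[
|\Cov(\xi,T)|\le C\|\xi\|_*\,\sigma,\qquad|\kappa_3(\xi,T,T)|\le C\|\xi\|_*\,\sigma^2 ,
\]
with $C$ independent of $r$.
\end{lemma}

\begin{proof}
The multiples of $r$ in $\Lambda$ are cuts. Davydov's inequality \cite{Da} states that $|\Cov(U,U')|\le C\alpha^{1/4}\|U\|_2\|U'\|_4$, where $\alpha$ is the strong mixing coefficient between $\sigma(U)$ and $\sigma(U')$.

Order the three indices in $\kappa_3(\xi,T_a,T_{a'})$, and let $g$ be the larger of the two gaps. The cumulant is the covariance, across that gap, of one centered variable with the product of the other two. By Proposition \ref{prop:forget}, it is at most $Ce^{-\gamma g/4}\|\xi\|_*\sigma^2$ in absolute value. Now sum over $a,a'$. The covariance bound is proved in the same way.
\end{proof}

A \emph{score} for $H$ is an energy $G$ with $|G_k|\le K(1+W+H_k^+)$ and $\|G_I\|_\infty\le J_{|I|}$ for $|I|\ge2$. The next proposition is the central estimate.

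\begin{proposition}\label{prop:var}
For every admissible $H$, every score $G$ and every interval $\Lambda$,
\[
\Big\|\sum_{I\subset\Lambda}G_I\Big\|_*\le C|\Lambda|^{1/2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a family of tilts.} Put $\tau_j=2^{-j/2}/(2K)$. Let $\mathcal H_j$ be the set of energies with terms
\[
\tilde H_I=s_IH_I+t_IG_I,\qquad|t_I|\le\tau_j,\quad s_I\in[0,1],\quad s_I=1\text{ if }|I|=1 .
\]
These satisfy $\tilde H_k\ge-2W-1$ and $H_k^+\le2\tilde H_k^++3W+1$. By \eqref{eq:KWJ}, they are all admissible for $2W+1$, $(2J_r)$ and one larger value of $K$. So the preceding results apply to them uniformly. In particular, by (F1), the $G_k$ have uniformly bounded fourth moments under $Q_{\tilde H}$.

A \emph{sum of order $j$} is a variable $T=\sum_{I\subset\Lambda}u_IG_I$ with $|\Lambda|\le2^j$ and $u_I\in[0,1]$. Define
\[
D_j=1+2^{-j}\sup\{\Var_{\tilde H}T:\tilde H\in\mathcal H_j,\ T\text{ of order }j\}.
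\]
The moment bound gives $D_j\le C2^j$.

\emph{Step 2: variances control fourth moments.} Let $\tilde H\in\mathcal H_{j+1}$ and let $T$ have order $j$. For $|t|\le\tau_j/4$ we have $\tilde H-tT\in\mathcal H_j$. The second derivative of $t\mapsto\log E_{\tilde H}e^{tT}$ is $\Var_{\tilde H-tT}T$. Therefore
\[
\log E_{\tilde H}\,e^{t(T-E_{\tilde H}T)}\le t^22^jD_j/2 .
\]
Taking $t=\pm\tau_j/(4\sqrt{D_j})$, we obtain
\begin{equation}\label{eq:four}
\|T\|_*^2\le C2^jD_j\qquad\text{under every }\tilde H\in\mathcal H_{j+1}.
\end{equation}
Since $H$ belongs to every $\mathcal H_{j+1}$, it remains to bound $\sup_jD_j$.

\emph{Step 3: the recursion.} Let $n\ge1$ and $\tilde H\in\mathcal H_n$, and let $T$ be a sum of order $n$ over $\Lambda$. Consider the bonds of $\tilde H$ that meet $\Lambda$ and either leave $\Lambda$ or have more than $2^{n-1}$ sites. Each contains an endpoint or a midpoint of $\Lambda$, so their total norm is bounded. Deleting them changes $\Var T$ by a bounded factor. Likewise, deleting the terms of $T$ with more than $2^{n-1}$ sites changes $T$ by a bounded amount.

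Now go through the intervals $I\subset\Lambda$ with $2\le|I|\le2^{n-1}$, in order of decreasing length. For each one, multiply both $\tilde H_I$ and $u_IG_I$ by a factor $s$ that decreases from $1$ to $0$. The energy stays in $\mathcal H_n$, and
\[
\frac{d}{ds}\Var T=2\Cov(u_IG_I,T)-\kappa_3(\tilde H_I,T,T).
\]
Let $2^{j-1}<|I|\le2^j=:r$, so that $j<n$. At this stage, all terms of $T$ and all bonds meeting $\Lambda$ have at most $r$ sites. Let $T_a$ collect the terms of $T$ whose left endpoint lies in $[ar,(a+1)r)$. It is a sum of order $j$, plus terms through the site $(a+1)r$ of total norm at most $K$. By \eqref{eq:four} and Lemma \ref{lem:cum},
\[
\Big|\frac{d}{ds}\Var T\Big|\le C\,|I|\,J_{|I|}\,D_j .
\]
At the end no bond meets $\Lambda$, and $T$ has only one-site terms. Lemma \ref{lem:cum} with $r=1$ then gives $\Var T\le C2^n$.

Since $\Lambda$ contains at most $2^n$ intervals of each length, we have shown that
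\[
D_n\le C+C\sum_{j=1}^{n-1}e_jD_j,\qquad e_j=\sum_{2^{j-1}<r\le2^j}rJ_r .
\]
As $\sum_je_j\le K$, the discrete Gronwall inequality gives $D_n\le Ce^{CK}$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a ball $O$ from Assumption \ref{ass}. Add a constant to $W$ and enlarge $K$. Then every energy formed from terms $\varphi_{\theta,r}\circ\Phi^k$ and $L_{\theta,r}(\Phi^k\cdot,\Psi^ky)$, each used at most once, is admissible, and its first three $\theta$-derivatives are scores.

\emph{Step 1: reduction to a finite volume.} Let $B_{n,r}$ be the sum of the terms of $L_\theta^n$ supported in $[0,n+r)$. The other terms have total norm at most $\sum_{j>r}jJ_j$. With $\Lambda=[-r,n+2r)$, put
\[
\ell_{n,r}(\theta)=\log Z(H_\Lambda^{\varphi_\theta}+B_{n,r})-\log Z(H_\Lambda^{\varphi_\theta}).
\]
By Corollary \ref{cor:limit}, $\ell_{n,r}(\theta)\to\log\ZZ_n^\theta(y)$ as $r\to\infty$, uniformly in $n$, $y$ and $\theta\in O\cap\Theta$. Put $\ell_n=\ell_{n,\lceil\sqrt n\rceil}$. Then
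\begin{equation}\label{eq:approx}
\sup_{\theta\in O\cap\Theta}|\log\ZZ_n^\theta(y)-\ell_n(\theta)|\to0 .
\end{equation}

\emph{Step 2: equicontinuity of the Hessians.} Let $H$ be either of the two energies in $\ell_n$. It is supported on at most $4n$ sites. Put $\lambda(\theta)=\log Z(H)$, and let primes denote derivatives along a unit vector. The first three derivatives of $e^{-H}$ are bounded by $C_n\exp(2\sum_{k\in\Lambda}W(X_k))$, so we may differentiate under the expectation:
\begin{gather*}
\lambda'=-E_HH',\qquad\lambda''=-E_HH''+\Var H',\\
\lambda'''=-E_HH'''+3\Cov(H',H'')-\kappa_3(H',H',H').
\end{gather*}
In the same way each $\ell_{n,r}$ is continuous, so $\ZZ_n^\theta(y)$ is continuous in $\theta$.

Let $\lambda_r$ be obtained from $\lambda$ by deleting the bonds with more than $r$ sites. By (F1) and Lemma \ref{lem:cum}, its derivatives of orders one to three are bounded by $C_rn$. Restore the deleted bonds one at a time, in order of increasing length, multiplying the current bond $H_I$ by $s\in[0,1]$. Then
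\[
\frac{d}{ds}\lambda''=-E_HH_I''+\Cov(H_I,H'')+2\Cov(H_I',H')-\kappa_3(H_I,H',H').
\]
Group the terms of $H'$ and $H''$ by left endpoint into blocks of $|I|$ sites. By Proposition \ref{prop:var}, each block sum has $\|\cdot\|_*\le C|I|^{1/2}$. By Lemma \ref{lem:cum}, the displayed derivative is at most $C|I|J_{|I|}$ in absolute value. Hence
\[
|\lambda''-\lambda_r''|\le Cn\sum_{j>r}jJ_j .
\]
It follows that $\nabla\ell_n/n$ and $\nabla^2\ell_n/n$ are bounded and equicontinuous on $O$, uniformly in $n$ and $y$.

\emph{Step 3: convergence.} Fix $\theta$. Let $q_n(y)$ be the log partition function of the terms of $\varphi_\theta+L_\theta$ supported in $[0,n)$. By (F3), $|q_n|\le Cn$. Delete the terms meeting a fixed number of sites starting at $n$, and apply Lemma \ref{lem:dec} with $H=0$. Together with (F3), this gives
\[
|q_{n+n'}(y)-q_n(y)-q_{n'}(\Psi^ny)|\le C .
\]
By Kingman's subadditive ergodic theorem, $q_n/n$ converges almost surely to a constant. The same holds for the analogous quantity $q_n^0$ without the loss. By (F3), $\ell_n=q_n-q_n^0+O(\sqrt n)$.

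Thus, for almost every $y$, $-\ell_n/n$ converges to a deterministic limit on a countable dense subset of $O$. By Step 2 and the Arzel\`a--Ascoli theorem, it converges in $C^2(O)$. Covering $\Theta$ by finitely many balls and using \eqref{eq:approx}, we obtain (i).

\emph{Step 4: Laplace's method.} Choose a small closed ball $U\subset O\cap\Theta$ around $\theta^*$, on which $p_0$ is bounded and $-\nabla^2\ell_n\ge n\I/2$ for large $n$. The maximizer $\tilde\theta_n$ of $\ell_n$ on $U$ tends to $\theta^*$, so it is eventually a critical point. By Taylor's formula,
\[
\ell_n(\tilde\theta_n+h/\sqrt n)-\ell_n(\tilde\theta_n)\to-\tfrac12h^\top\I h .
\]
The left side is at most $-\frac14h^\top\I h$ as long as the argument stays in $U$. Outside $U$, part (i) gives $\ZZ_n^\theta\le e^{\ell_n(\tilde\theta_n)-c_Un}$ for some $c_U>0$ and all large $n$. By \eqref{eq:approx}, dominated convergence and Scheff\'e's lemma, both formulas of (ii) hold with $\tilde\theta_n$ in place of $\hat\theta_n$.

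Finally, $\hat\theta_n\in U$ for large $n$, and $\ell_n(\hat\theta_n)\ge\ell_n(\tilde\theta_n)-o(1)$. Hence $\sqrt n\,|\hat\theta_n-\tilde\theta_n|\to0$, which completes the proof.
\end{proof}

\section{Example: Gibbs processes with summable variations}\label{sec:gibbs}

Consider a mixing shift of finite type, recoded to have memory one. Its measure of maximal entropy is a finite aperiodic Markov chain. Property (E) is trivial for it, since sets of small enough measure are null.

Let $\varphi_\theta(x)$ and $L_\theta(x,y)$ be $C^3$ in $\theta$ on a neighborhood of $\Theta$. Suppose that they and their first three derivatives are bounded and have $\var_k\le v_k$, uniformly in $\theta$ and $y$, where $v_k$ is nonincreasing and summable.

Choose a point in every cylinder, and let $\iota_r(x)$ be the point chosen in the cylinder of length $r$ that contains $x$. For $F=\varphi_\theta$ or $F=L_\theta$, put
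\[
F_1=F\circ\iota_1,\qquad F_{2^j}=F\circ\iota_{2^j}-F\circ\iota_{2^{j-1}}\quad(j\ge1),
\]
and let the other terms vanish. This decomposition commutes with derivatives in $\theta$. We may take $J_{2^j}=2v_{2^{j-1}}$, and $\sum rJ_r<\infty$ by Cauchy condensation.

The limit in Corollary \ref{cor:limit} is a Gibbs state for this interaction. That state is unique and is the equilibrium state of $-\varphi_\theta$ \cite[Chapter 5]{Ru}. So Theorem \ref{thm:main} applies to the usual Gibbs measures. It covers the H\"older families of \cite{MMN,SM} when they are $C^3$ in the H\"older norm and the loss is as above. It also covers potentials with $\var_k=O(k^{-1}\log^{-2}k)$, and Ising chains whose couplings satisfy $\sum_rr|J(r)|<\infty$.

\section{Example: Markov processes}\label{sec:markov}

Let $\xi$ be a stationary Markov process with continuous paths, and let $X_k=(\xi_{k+s})_{0\le s\le1}$. We consider the posterior at integer times and assume that the time-one map of the observed flow is ergodic. A local loss in the sense of \cite{SM}, integrated over a unit of time, depends on finitely many of the $X_k$. It satisfies Assumption \ref{ass} if it is $C^3$ in $\theta$ and bounded together with these derivatives.

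Suppose that $d\xi=b\,dt+\sigma\,dB$, and that the increments of $B$ are determined by the path of $\xi$. Let the model $\theta$ have drift $b+\sigma u_\theta$, where $u_\theta=\sum_i\theta_iu_i$ and the $u_i$ are bounded. Girsanov's theorem gives the potential
\[
\varphi_{\theta,1}=-\int_0^1u_\theta(\xi_s)\cdot dB_s+\frac12\int_0^1|u_\theta(\xi_s)|^2\,ds .
\]
Take $W=C(1+\sum_i|\int_0^1u_i\cdot dB|)$. Its conditional exponential moments given the past are bounded, so \eqref{eq:KWJ} holds. The Gibbs process is a stationary solution of the perturbed equation. It remains to check aperiodicity and (E), for the single process $\theta=0$.

\begin{example}[Hypermixing processes]
Condition (H-1) of \cite{SM}, for one integer gap $\ell$ with exponent $a$, gives
\[
\PP(X_1,\dots,X_n\in A)\le m(A)^{n/(a(\ell+1))}.
\]
So (E) holds, and aperiodicity follows from (H-2). This includes reversible diffusions with a log-Sobolev inequality. No transition density is needed, and no constant has to be tracked in $\theta$.
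\end{example}

\begin{example}[Underdamped Langevin dynamics]
Let $U$ be smooth with $\nabla U(q)\cdot q/|q|\to\infty$ as $|q|\to\infty$, and let $\xi=(q,v)$ solve
\[
dq=v\,dt,\qquad dv=-\nabla U(q)\,dt-v\,dt+\sqrt2\,dB .
\]
This process converges in total variation to its unique invariant law \cite{Wu2}, so it is aperiodic. By hypoellipticity and Scheff\'e's lemma, $(s,z)\mapsto P_sg(z)$ is continuous for $s>0$ and bounded Borel $g$.

Put $w(q)=q/\sqrt{1+|q|^2}$ and $\chi=\frac12U+\frac14|v|^2+\frac18v\cdot w$. A direct computation with the generator $\mathcal L$ gives
\[
e^{-\chi}\mathcal Le^{\chi}\le C-\omega,\qquad\omega=\tfrac18\big(|v|^2+(\nabla U\cdot w)^+\big).
\]
Since $\chi$ is bounded below and $e^\chi$ is integrable for the invariant law, $\EE\exp\int_0^n\omega(\xi_s)\,ds\le Ce^{Cn}$. Hence, given $\delta>0$, there is a compact set $\mathcal K$ in which $\xi$ spends at least half of $[0,n]$, except with probability $C\delta^n$. When it does, there are at least $n/6$ successive visits to $\mathcal K$, at stopping times at least $3$ apart.

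Let $B_i\downarrow\emptyset$ be sets of path segments, and put $g_i(z)=\PP_z(X_0\in B_i)$. By Dini's theorem, $\eta_i=\sup_{[1,2]\times\mathcal K}P_sg_i(z)\to0$. Each visit is followed, after a delay in $[1,2]$, by a segment $X_k$, which lies in $B_i$ with conditional probability at most $\eta_i$. So
\[
\PP(X_1,\dots,X_n\in B_i)\le C\delta^n+\eta_i^{\,n/6-2}
\]
for large $n$, and \eqref{eq:crit} holds.

Theorem \ref{thm:main} thus applies to the potentials $U+\sum_i\theta_iU_i$, where the $U_i$ are smooth with bounded gradients. Consistency for underdamped dynamics was left as an expectation in \cite{SM}. Here $U$ may be nonconvex and grow like $|q|^a$ for any $a>1$.
\end{example}

\section{Sharpness of the hypotheses}\label{sec:sharp}

\subsection{The large deviation principle}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
The LDP implies (E). The proof of Theorem \ref{thm:main} uses only (E) and aperiodicity, so it gives the existence and differentiability of $V$.

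Conversely, let $\mathcal B$ be the Banach space of bounded Borel functions on $S$, and put $p_n(f)=\frac1n\log\EE\exp\sum_{k=1}^nf(X_k)$. By assumption, $p=\lim p_n$ exists and is differentiable along lines. Being convex and Lipschitz, it is Gateaux differentiable.

We use the projective G\"artner--Ellis theorem \cite[Corollary 4.6.11]{DZ}. If $p$ is finite and differentiable on every finite-dimensional subspace, it gives the large deviation principle in the algebraic dual of $\mathcal B$, with the weak topology and the good rate function $p^*$. By \cite[Lemma 4.1.5(b)]{DZ}, this principle restricts to the probability measures if they contain $\{p^*<\infty\}$.

By convexity, each derivative $p'(f)$ is the pointwise limit of the $p_n'(f)$, which are probability measures. By Nikodym's convergence theorem, $p'(f)$ is a probability measure. If $p^*(\rho)<\infty$, then $\rho$ is a bounded functional and $p-\rho$ is bounded below. Ekeland's principle gives $f_j$ with $\|p'(f_j)-\rho\|\to0$. So $\rho$ is a probability measure.
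\end{proof}

The proof shows that (E) is equivalent to the LDP for aperiodic chains. The chains of Sections \ref{sec:gibbs} and \ref{sec:markov} are therefore reference chains. Uniform ergodicity is not a substitute; compare \cite{BJV}. Indeed, (E) fails for the chain that stays put with probability $1/2$ and otherwise resamples from a nonatomic law.

\subsection{Summability}

The idea is to change the variance of block sums by a small factor at each dyadic scale. When the modulus is not summable, these changes can accumulate and make the variance oscillate.

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Put $w_j=v_{2^{j+1}}$. By Cauchy condensation and summation by parts, $\sum_j2^j(w_j-w_{j+1})=\infty$. Choose $\eps_j\to0$ with
\[
0\le\eps_j\le\min\{\tfrac1{10},\,2^{j-1}(w_j-w_{j+1})\},\qquad\sum_j\eps_j=\infty .
\]

\emph{Step 1: the recursion.} We define symmetric random variables $S_j$, starting from a fair sign $S_0$. Let $R=S'+S''$, where $S',S''$ are independent copies of $S_{j-1}$, and put $\sigma^2=\EE R^2$. The law of $S_j$ is the law of $R$ reweighted by
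\[
e^{\psi_j(R)}=1\pm\tfrac12\eps_j\sgn(R^2-\sigma^2).
\]
The function $\psi_j$ is even, and $|\psi_j|\le\eps_j$.

We claim that $\sigma^2/4\le\EE|R^2-\sigma^2|\le2\sigma^2$. The upper bound is clear. For the lower bound, rescale so that $\EE S'^2=1$, and put $a=\EE|S'|$. Symmetry gives $\EE|R^2-2|\ge2\EE|S'S''|=2a^2$. Conditioning on $S'$ gives $\EE|R^2-2|\ge\EE|S'^2-1|\ge1-a$. One of these bounds is at least $1/2$, which proves the claim.

Put $T_j=2^{-j/2}S_j$ and $\chi_j=\EE T_j^2$. By the claim, $\chi_j/\chi_{j-1}-1$ has the chosen sign, and its modulus lies in $[\eps_j/12,2\eps_j]$. Choose minus signs until $\chi_j<1/2$, then plus signs until $\chi_j>1$, and repeat. Then $\chi_j\le2$ for all $j$, and $\chi_j$ does not converge.

Let $r_j=\EE[\cosh(T_j/2)-1-T_j^2/8]$. Independence and the power series of $\cosh$ give
\[
r_{j+1}\le e^{1/5}\big(r_j/2+(\chi_j/16+r_j/4)^2\big).
\]
By induction $r_j\le1/2$, so $\EE\cosh(T_j/2)\le2$.

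\emph{Step 2: the loss.} Let $\Psi y=y+1$ on the $2$-adic integers, with Haar measure. A \emph{block of level $j$} is an interval $[a,a+2^j)$ with $a+y\equiv0\pmod{2^j}$. Let $I_j(y)\subset[1,2^{j+1})$ be the block of level $j$ that follows the one containing $0$. Define
\[
g(x,y)=\sum_{j\ge1}2^{-j}\psi_j\Big(\sum_{k\in I_j(y)}x_k\Big).
\]
If $2^i\le k<2^{i+1}$, then $\var_kg\le2\sum_{j\ge i}2^{-j}\eps_j\le w_i\le v_k$.

Put $\bar\eps_i=\sup_{j>i}\eps_j$. Dropping the levels above $i$ changes $L^n_\theta$ by at most $n2^{-i}\bar\eps_i$. After this, $e^{9n\theta^2}\ZZ_n^\theta$ factorizes over the blocks of level $i$. Every such block that lies in $[0,n)$ together with its predecessor contributes the same factor $z_i(\theta)$. By construction,
\[
z_i(\theta)/z_i(0)=\EE e^{\theta S_i},\qquad|\log z_{i+1}-2\log z_i|\le\eps_{i+1}.
\]
At most four other blocks contribute. So the limit $V(\theta)=9\theta^2-p(\theta)$ exists uniformly, and
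\begin{equation}\label{eq:p}
|2^ip(\theta)-\log z_i(\theta)|\le\bar\eps_i .
\end{equation}
The function $p$ is even and convex. For $0<|\theta|\le1/2$, take the largest $i$ with $2^{i/2}|\theta|\le1/2$. Then $2^{-i}<8\theta^2$, and
\[
0\le p(\theta)-p(0)\le2^{-i}(\log2+\tfrac15)\le8\theta^2 .
\]
This proves the bounds on $V$.

\emph{Step 3: failure of the limit.} Since $\chi_i$ does not converge, the moment generating functions $\EE e^{tT_i}$ cannot have a finite limit for all real $t$. By \eqref{eq:p}, $V$ is therefore not twice differentiable at $0$.

Suppose that the Gaussian approximation holds for some $y$, $\I$ and $c_n$. The posterior is even, so $\sqrt n\,c_n\to0$. The posterior density of $h=\sqrt n\,\theta$, multiplied by $e^{9h^2}$, is convex. Convex functions that converge in $L^1_{\rm loc}$ to a continuous function converge pointwise. Hence
\[
\ZZ_n^{h/\sqrt n}/\ZZ_n^0\to e^{-\I h^2/2}\qquad\text{for all }h.
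\]
Compare $n=4\cdot2^i$ with $n=3\cdot2^i$. In the factorization of Step 2 the boundary factors agree, and the first horizon has one more factor $z_i$. Uniformly in $\theta$,
\[
\log\ZZ^\theta_{4\cdot2^i}-\log\ZZ^\theta_{3\cdot2^i}=-9\cdot2^i\theta^2+\log z_i(\theta)+O(\bar\eps_i).
\]
Taking $\theta=t2^{-i/2}$ and $\theta=0$, we get $\EE e^{tT_i}\to e^{(9-\I/2)t^2}$ for all $t$. This is a contradiction.
\end{proof}

\section{Discussion}

Wherever the results of \cite{MMN,SM} also apply, our $V$ is their infimum over joinings of expected loss plus relative entropy rate, since both equal the same limit. Theorem \ref{thm:main} says that the curvature of this variational expression gives the posterior covariance.

Several restrictions remain. The theorem describes the posterior around $\hat\theta_n$. It gives no rate for $\hat\theta_n-\theta^*$ and no frequentist coverage, because ergodic averages can converge arbitrarily slowly. The bounds on the loss are uniform in $y$, which excludes the squared loss with unbounded data. The example in Theorem \ref{thm:sum} places the memory in the loss, and we have not constructed one with a local loss and all the memory in the model. Finally, we do not treat general non-Markov hypermixing processes, or equations driven by fractional Brownian motion.

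\appendix
\section{Deferred proofs}\label{app}

\subsection{The reference chain}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
Suppose that (E) fails for $\delta$. There are sets $A_j$ with $m(A_j)\le2^{-j}$, and integers $n_j$, such that $\PP(X_1,\dots,X_{n_j}\in A_j)>\delta^{n_j}$. Necessarily $n_j\to\infty$. Remove the null set $\limsup_jA_j$ from each $A_j$. Then the sets $B_i=\bigcup_{j\ge i}A_j$ decrease to $\emptyset$ and violate \eqref{eq:crit}.

If $B_i\downarrow\emptyset$, the closed sets $\{\rho:\rho(B_i)=1\}$ also decrease to $\emptyset$. So they eventually miss each compact sublevel set of the rate function. The large deviation upper bound now gives \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}(i)]
Assume $\delta\le1$, and take $\eps_0\le1$ from (E) for $(\delta/2)^4$. Let $q_n$ be the supremum of $\PP(X_k\in A_k,\ 1\le k\le n)$ over sets with $m(A_k)\le\eps$.

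Fix such sets and $n\ge12$. The interval $I=[n/3,2n/3]$ has at least $n/4$ sites. For $k\in I$, put $u_k(X_k)=\PP(X_j\in A_j,\ 1\le j\le k\mid X_k)$. The set $B=\bigcup_{k\in I}\{u_k>nq_k/\eps_0\}$ has $m(B)\le\eps_0$. Either the chain stays in $B$ throughout $I$, or $X_k\notin B$ for some $k\in I$. The Markov property therefore gives
\[
q_n\le(\delta/2)^n+\frac n{\eps_0}\sum_{k\in I}q_kq_{n-k}.
\]
Put $b=\eps_0/162$. Choose $n_0\ge12$ such that $2^{-n}\le b/(2n^2)$ for $n\ge n_0$, and take $\eps=bn_0^{-2}\delta^{n_0}$. We claim that $q_n\le bn^{-2}\delta^n$. For $n<n_0$, this follows from $q_n\le\eps$. For $n\ge n_0$, it follows by induction, since each of the two terms on the right is at most $\frac12bn^{-2}\delta^n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}(ii)]
Call a sequence of events $E_N\in\F_{\ge0}$ \emph{predictable} if, for every $n$, there are $D_N\in\F_{\le-n}$ with $\PP(E_N\triangle D_N)\to0$. By the Markov property, this is equivalent to $\one_{E_N}-\PP(E_N\mid X_{-n})\to0$ in $L^1$ for every $n$. Predictability is preserved by Boolean operations, forward shifts and subsequences.

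Take $\eps$ from (i) for $\delta=1/2$. Suppose that $E_N$ is predictable and $\PP(E_N)\to p<\eps/2$. For large $N$, the sets $A_k=\{x:\PP(E_N\mid X_{-k}=x)>1/2\}$ have measure at most $\eps$. Moreover, $\PP(X_{-k}\in A_k,\ 1\le k\le n)\to p$. Hence $p\le2^{-n}$ for all $n$, and $p=0$. Thus the infimum $p_*$ of the positive limits of $\PP(E_N)$, over predictable sequences, is positive.

We claim that $p_*=1$. Otherwise, take a predictable sequence with limit $p\in[p_*,\min\{2p_*,1\})$. For every predictable $E_N'$, each limit point of $\PP(E_N\cap E_N')$ is $0$ or $p$, because $E_N$ cannot split into two pieces with limits at least $p_*$. More than $1/p$ shifts of $E_N$ cannot be asymptotically disjoint. So, along a subsequence, $\PP(E_N\triangle\Phi^{-r}E_N)\to0$ for some $r\ge1$. Every weak limit point of $\one_{E_N}$ in $L^2$ is then $\Phi^r$-invariant, and hence equals $p$. We can therefore choose a subsequence $E_N'$ with $\PP(E_N\cap E'_N)\to p^2$, a contradiction.

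Finally, $\alpha(\ell)\le s_\ell:=\sup\{\|P^\ell f\|_2:|f|\le1,\ \int f\,dm=0\}$. Suppose that $s_\ell\downarrow s>0$. Choose $g_N$ in this class with $\|P^{2N}g_N\|_2\to s$, and put $f_N=P^Ng_N$. For fixed $n$ and $N\ge n$,
\[
\|f_N(X_0)-P^nf_N(X_{-n})\|_2^2=\|f_N\|_2^2-\|P^nf_N\|_2^2\le s_N^2-\|P^{2N}g_N\|_2^2\to0 .
\]
Along a subsequence, the law of $f_N$ converges to a law with variance $s^2$. Choose $t$ that is not an atom of this law and has mass on both sides. Then $\{f_N(X_0)>t\}$ is predictable, with limiting probability in $(0,1)$. This contradicts $p_*=1$.
\end{proof}

\subsection{Local equivalence}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Choose $\delta$ with $e^{5K}\delta^{1/4}\le1/2$, and take $\eps$ from Lemma \ref{lem:chain}(i). Let $H_{\le k}$ and $H_{\ge k}$ be the sums of the terms supported in the corresponding half-lines. Put
\[
u_k(X_k)=\EE[e^{-H_{\le k}}\mid X_k],\qquad v_k(X_k)=\EE[e^{-H_{\ge k}}\mid X_k],
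\]
and denote their means by $\bar u_k$ and $\bar v_k$. The sets $A_k=\{u_k>\bar u_k/\eps\}$ and $A_k'=\{v_k>\bar v_k/\eps\}$ have measure at most $\eps$. Far to the left, $u_k\equiv1$ and $A_k$ is empty. The same holds for $v_k$ and $A_k'$ far to the right. For $N\ge1$, put
\[
M_N=\max_{a,b\ge N}\bar u_{-a}\bar v_b\,e^{-3K(a+b)} .
\]
Every bond not contained in $(-\infty,-a]$ or $[b,\infty)$ meets $(-a,b)$. Hence
\begin{equation}\label{eq:split}
\Big|H-H_{\le-a}-H_{\ge b}-\sum_{-a<k<b}H_k(X_k)\Big|\le K(a+b).
\end{equation}

\emph{Upper bound.} Decompose according to the least $a\ge N$ with $X_{-a}\notin A_{-a}$ and the least $b\ge N$ with $X_b\notin A_b'$. Use \eqref{eq:split} and condition on $\F_{[-a,b]}$. Then apply H\"older's inequality with exponent $4$ to four factors: $ge^{-H_0^+}$, the exponential of $\sum_{-a<k<b}W(X_k)$, and the two products of indicators of the $A_k$ and the $A'_k$. This gives
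\begin{equation}\label{eq:upper}
\begin{split}
\EE[g(X_0)e^{-H}]&\le\eps^{-2}\|ge^{-H_0^+}\|_4\sum_{a,b\ge N}\bar u_{-a}\bar v_b\,e^{2K(a+b)}\delta^{(a+b-2N)/4}\\
&\le4\eps^{-2}e^{10KN}M_N\,\|ge^{-H_0^+}\|_4 .
\end{split}
\end{equation}

\emph{The weights at the maximizing times.} From now on, let $(a,b)$ attain $M_N$. Then $\bar u_{-a-j}\le e^{3Kj}\bar u_{-a}$ for $j\ge0$. Put $G=\{u_{-a}\ge\bar u_{-a}/2\}$. Decomposing according to the least $j\ge0$ with $X_{-a-j}\notin A_{-a-j}$, we get in the same way
\[
\frac{\bar u_{-a}}2\le\EE[\one_G(X_{-a})e^{-H_{\le-a}}]
\le\frac{m(G)^{1/2}}{\eps}\sum_{j\ge0}\bar u_{-a-j}\,e^{2Kj}\delta^{j/4}
\le\frac{2\bar u_{-a}}{\eps}\,m(G)^{1/2}.
\]
Thus $m(G)\ge\eta:=(\eps/4)^2$. The same bound holds for $G'=\{v_b\ge\bar v_b/2\}$.

\emph{Lower bound.} Let $E\in\F_{[-n,n]}$ with $\PP(E)\ge p$. Put $\beta=\eta^2p/16$, choose $\ell\ge1$ with $\alpha(\ell)\le\beta/2$, and take $N=n+2\ell$. Let $I^-=[-a+\ell,-n-\ell]$ and $I^+=[n+\ell,b-\ell]$. By Markov's inequality, the events
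\[
D^\pm=\Big\{\sum_{k\in I^\pm}H_k^+(X_k)\le2K|I^\pm|\Big\}
\]
have probability at least $1/2$. The five events $\{X_{-a}\in G\}$, $D^-$, $E$, $D^+$ and $\{X_b\in G'\}$ are separated by gaps $\ell$. Their intersection has probability at least $\eta^2p/4-4\alpha(\ell)\ge2\beta$.

At most $2N$ sites of $(-a,b)$ lie outside $I^-\cup I^+$. The sum of $H_k^+$ over these sites is at most $2NK/\beta$, except with probability $\beta$. By \eqref{eq:split} and conditioning on $\F_{[-a,b]}$,
\begin{equation}\label{eq:lower}
\EE[\one_Ee^{-H}]\ge\tfrac14\,\beta\,e^{-2NK/\beta}M_N .
\end{equation}
Dividing \eqref{eq:lower} by \eqref{eq:upper} with $g=1$ proves (ii). Dividing \eqref{eq:upper} by \eqref{eq:lower}, with $E$ the whole space, $n=0$ and $p=1$, proves (i).
\end{proof}

\begin{thebibliography}{99}
\bibitem{BJV} J. R. Baxter, N. C. Jain and S. R. S. Varadhan, \emph{Some familiar examples for which the large deviation principle does not hold}, Comm. Pure Appl. Math. 44 (1991).
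\bibitem{BRR} P. J. Bickel, Y. Ritov and T. Ryd\'en, \emph{Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models}, Ann. Statist. 26 (1998).
\bibitem{CO} M. Cassandro and E. Olivieri, \emph{Renormalization group and analyticity in one dimension: a proof of Dobrushin's theorem}, Comm. Math. Phys. 80 (1981).
\bibitem{Da} Yu. A. Davydov, \emph{Convergence of distributions generated by stationary stochastic processes}, Theory Probab. Appl. 13 (1968).
\bibitem{dGS} M. C. M. de Gunst and O. Shcherbakova, \emph{Asymptotic behavior of Bayes estimators for hidden Markov models with application to ion channels}, Math. Methods Statist. 17 (2008).
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{Do} R. L. Dobrushin, \emph{Analyticity of correlation functions in one-dimensional classical systems with slowly decreasing potentials}, Comm. Math. Phys. 32 (1973).
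\bibitem{DM} R. Douc and E. Moulines, \emph{Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models}, Ann. Statist. 40 (2012).
\bibitem{DMR} R. Douc, E. Moulines and T. Ryd\'en, \emph{Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime}, Ann. Statist. 32 (2004).
\bibitem{Dy} F. J. Dyson, \emph{Existence of a phase-transition in a one-dimensional Ising ferromagnet}, Comm. Math. Phys. 12 (1969).
\bibitem{GW} M. Gerber and N. Whiteley, \emph{Stability with respect to initial conditions in V-norm for nonlinear filters with ergodic observations}, J. Appl. Probab. 54 (2017).
\bibitem{Gl} J. Gl\"uck, \emph{Spectral gaps for hyperbounded operators}, Adv. Math. 362 (2020).
\bibitem{Hi} M. Hino, \emph{Exponential decay of positivity preserving semigroups on $L^p$}, Osaka J. Math. 37 (2000).
\bibitem{Is} R. B. Israel, \emph{Existence of phase transitions for long-range interactions}, Comm. Math. Phys. 43 (1975).
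\bibitem{JS} V. F. R. Jones and K. Schmidt, \emph{Asymptotically invariant sequences and approximate finiteness}, Amer. J. Math. 109 (1987).
\bibitem{KV} B. J. K. Kleijn and A. W. van der Vaart, \emph{The Bernstein--von Mises theorem under misspecification}, Electron. J. Stat. 6 (2012).
\bibitem{KM} I. Kontoyiannis and S. P. Meyn, \emph{Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes}, Electron. J. Probab. 10 (2005).
\bibitem{LLV} A. O. Lopes, S. R. C. Lopes and P. Varandas, \emph{Bayes posterior convergence for loss functions via almost additive thermodynamic formalism}, J. Stat. Phys. 186 (2022).
\bibitem{MMN} K. McGoff, S. Mukherjee and A. B. Nobel, \emph{Gibbs posterior convergence and the thermodynamic formalism}, Ann. Appl. Probab. 32 (2022).
\bibitem{MF} L. Mevel and L. Finesso, \emph{Asymptotical statistics of misspecified hidden Markov models}, IEEE Trans. Automat. Control 49 (2004).
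\bibitem{Mi} L. Miclo, \emph{On hyperboundedness and spectrum of Markov operators}, Invent. Math. 200 (2015).
\bibitem{Mil} J. W. Miller, \emph{Asymptotic normality, concentration, and coverage of generalized posteriors}, J. Mach. Learn. Res. 22 (2021).
\bibitem{Ru} D. Ruelle, \emph{Thermodynamic Formalism}, 2nd ed., Cambridge University Press, 2004.
\bibitem{Sh} C. R. Shalizi, \emph{Dynamics of Bayesian updating with dependent data and misspecified models}, Electron. J. Stat. 3 (2009).
\bibitem{SM} L. Su and S. Mukherjee, \emph{Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems}, arXiv:2106.06894.
\bibitem{Wu1} L. Wu, \emph{Uniformly integrable operators and large deviations for Markov processes}, J. Funct. Anal. 172 (2000).
\bibitem{Wu2} L. Wu, \emph{Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems}, Stochastic Process. Appl. 91 (2001).
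\end{thebibliography}

\end{document}
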